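\documentclass{article}

\usepackage{amsmath,amsfonts,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{ex}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\begin{document}

\title{Approximate positive reachability of compartmental systems on time scales.
A threshold between linear and exponential time.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how long a linear compartmental system with $n$ states and $m$ nonnegative inputs needs in order to deliver a fraction $p<1$ of the injected substance to any chosen compartment. The time scale is unbounded below and has bounded graininess, the final time is fixed, and the outflow rates obey a fixed bound, which positivity supplies unless time is continuous. These data determine an explicit threshold $q_*$. For $p\le q_*$ the best system needs time linear in $n/m$, and for $p>q_*$ it needs time exponential in $n/m$. One point added to a homogeneous time scale can lower the threshold from $1$ to $1/2$. If $q_*<1$ and $p=1-\eps$, the base of the exponential is asymptotic to $\eps^{-1}\log\eps^{-1}$ as $\eps\to0$. If $q_*=0$, as in continuous time, its logarithm has order $p^2$ as $p\to0$.
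\end{abstract}

\section{Introduction}

A positive system is positively reachable if nonnegative controls steer it from zero to every nonnegative state. Whether few inputs can do this depends on the model of time. In discrete time a chain of $n$ compartments with one input is positively reachable in $n$ steps. In continuous time positive reachability on an interval requires a diagonal system matrix and at least $n$ inputs \cite{CA}; see also \cite{V}.

Bartosiewicz \cite{B1} covered both cases by one criterion, valid on every time scale, and extended it to time-variant systems in \cite{B2}. He also showed, on the time scale $\{0,1,2,4\}$, that unequal steps may increase the number of steps that a system needs. These results concern exact reachability. Weaker requirements have been considered too: that the reachable set be dense in the nonnegative cone (see \cite{CS}, and \cite{B3} for time scales), or that it contain a prescribed part of this cone \cite{ZSD}. One may hope that the differences between time scales become unimportant once a fixed error is tolerated and the system may be designed freely.

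We show that for compartmental systems, that is, positive systems which create no substance, the differences remain exponentially large. We require only that a fraction $p$ of the injected substance can be placed in any chosen compartment. The graininess determines a critical fraction $q_*$. When outflow rates are bounded, the least time in which a system with $n$ states and $m$ inputs meets the requirement is linear in $n/m$ for $p\le q_*$ and exponential for $q_*<p<1$. We find the base of the exponential asymptotically as $p\to1$ when $q_*<1$, and the order of its logarithm as $p\to0$ when $q_*=0$. The lower bounds hold for arbitrary networks of compartments. The upper bounds come from chains.

The lower bounds limit the number of states in which a Markov chain can ever be found with substantial probability. The closest result known to us is due to Norris, Peres and Zhai \cite{NPZ}. For a reversible chain with stationary distribution $\pi$, started at $x$, they bound the sum over all states of the maximal probabilities by $2e\max\{1,\log(1/\pi(x))\}$. Compartmental systems need not be reversible, and their stationary distributions may vanish at the initial state. In continuous time we prove that, for every finite chain with outflow rates at most $1$, the \emph{squares} of the maximal probabilities up to time $T$ sum to at most $4+\log(1+T)$. On other time scales substance may also move deterministically, and a different argument is needed to locate the threshold.

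Some of our tools are classical. We use a time scale version of Jensen's randomization \cite{J}, the exchange of two paths after their first meeting, as in Karlin and McGregor \cite{KM}, and the differential equation for $2\times2$ minors \cite{M}. Monotone functionals related to our sum of minors appear in the study of consensus \cite{HT}, and pure birth chains serve as extremal examples in \cite{NPZ}.

Section~\ref{sec2} collects facts on chains and time scales. In Section~\ref{sec3} we define the yield of a system and the threshold. The lower bounds are proved in Section~\ref{sec4}. Section~\ref{sec5} contains the constructions and the main result, Theorem~\ref{main}.

\section{Preliminaries}\label{sec2}

General references are \cite{FR} for positive systems and \cite{Bh} for time scales.

\subsection{Nonnegative matrices and chains}

Inequalities and minima of vectors are taken componentwise, $|x|=\sum_i|x_i|$, and $e_1,\ldots,e_n$ is the standard basis of $\R^n$. Logarithms are natural. A probability distribution on $\Z_+=\{0,1,\ldots\}$ is \emph{unimodal} if it is nondecreasing up to some point and nonincreasing from that point on. Its \emph{modes} are the points where it is maximal.

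A matrix $P\ge0$ is \emph{substochastic} if $d_j:=1-\sum_iP_{ij}\ge0$ for all $j$. A \emph{$P$-chain} $X$ is born at some instant in $\Z_+$. At each later step it moves from $j$ to $i$ with probability $P_{ij}$, or dies with probability $d_j$. The event $X_k=i$ includes that the chain is alive at time $k$. Put
\[ G_i(z)=\sum_{j\ge0}z^j(P^j)_{ii},\qquad 0\le z<1. \]

\begin{proposition}\label{renewal}
For every $P$-chain and every $k$, both $\sum_{j\ge0}z^j\Pr(X_{k+j}=i)$ and $\sum_{j\ge0}z^j\Pr(X_{k-j}=i)$ are at most $G_i(z)$. The function $(1-z)G_i(z)$ is nonincreasing.
\end{proposition}

\begin{proof}
Conditioning on the first visit shows that the expected number of visits to $i$ during $l+1$ consecutive instants is at most $\sum_{j=0}^l(P^j)_{ii}$. Multiplying by $(1-z)z^l$ and summing over $l$ gives the first claim. If $R\le\infty$ is the time of first return to $i$, the renewal equation gives $1/((1-z)G_i(z))=\sum_{j\ge0}z^j\Pr(R>j)$, which is nondecreasing.
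\end{proof}

\subsection{Linear systems on time scales}

A time scale $\T$ is a nonempty closed subset of $\R$. We write $\sigma$ for its forward jump, $\mu(t)=\sigma(t)-t$ for its graininess, $\bar\mu=\sup\mu$, and $[s,t]_\T=[s,t]\cap\T$. Consider the system
\begin{equation}\label{sys}
x^\Delta(t)=Ax(t)+Bu(t),\qquad x(t)\in\R^n,\quad u(t)\in\R^m,
\end{equation}
with piecewise continuous controls. Let $e_A(\cdot,s)$ be the unique forward solution of $Y^\Delta=AY$, $Y(s)=I$. For $x(t_0)=0$ we have
\begin{equation}\label{vc}
x(t_1)=\int_{t_0}^{t_1}e_A(t_1,\sigma(\tau))Bu(\tau)\,\Delta\tau .
\end{equation}
We recall a standard description of the exponential matrix.

\begin{proposition}\label{product}
Let $s\le t$ belong to $\T$ and let $c$ be the Lebesgue measure of $[s,t]_\T$. Then
\[ e_A(t,s)=e^{cA}\prod_{\tau\in[s,t)_\T,\ \mu(\tau)>0}(I+\mu(\tau)A). \]
\end{proposition}

\begin{proof}
The factors commute and $c+\sum\mu(\tau)=t-s$. So the right-hand side $Y(t,s)$ converges and equals $I+(t-s)A+O((t-s)^2)$ as $t-s\to0$. Moreover $Y(t,r)=Y(t,s)Y(s,r)$ and $Y(\sigma(t),t)=I+\mu(t)A$. Hence $Y(\cdot,s)$ is continuous and solves the initial value problem.
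\end{proof}

\section{Compartmental control systems}\label{sec3}

From now on $\bar\mu<\infty$, and a number $h>0$ with $h\ge\bar\mu$ is fixed.

\begin{definition}
System \eqref{sys} is \emph{$h$-compartmental} if $B\ge0$ and $P:=I+hA$ is substochastic. It is \emph{closed} if, in addition, all columns of $P$ sum to $1$.
\end{definition}

\begin{rem}
For $\bar\mu>0$, system \eqref{sys} is positive if and only if $I+\bar\mu A\ge0$ and $B\ge0$ (\cite{B1}; see also \cite{DKSW}). So for $h=\bar\mu$ the definition covers all positive systems whose total mass cannot grow without input. For $\bar\mu=0$ it adds the bound $1/h$ on the outflow rates $-a_{ii}$, without which time could be rescaled at will. If the system is positive and $A$ is a Hurwitz matrix, then $c^TA\le0$ for some vector $c$ with positive components \cite{FR}, and the system is compartmental in the variables $c_ix_i$.
\end{rem}

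\begin{definition}
Let $t_0<t_1$ belong to $\T$. The \emph{yield} of the $i$th compartment on $[t_0,t_1]_\T$ is
\[ \phi_i=\sup\Big\{x_i(t_1):\ x(t_0)=0,\ u\ge0,\ \int_{t_0}^{t_1}|Bu(\tau)|\,\Delta\tau\le1\Big\}. \]
The system is \emph{$p$-reachable} on $[t_0,t_1]_\T$ if $\phi_i\ge p$ for all $i$.
\end{definition}

\begin{rem}\label{closed}
For a closed system $|x(t_1)|$ equals the injected mass. Also $|x-e_i|=2(1-x_i)$ when $x\ge0$ and $|x|=1$. By convexity, a closed system is $p$-reachable exactly when every nonnegative state of mass $1$ has distance at most $2(1-p)$ from the set of reachable states of mass $1$. In particular, a closed system which is positively reachable on the interval is $1$-reachable there.
\end{rem}

When estimating yields we discard zero columns of $B$ and scale the remaining columns $b_j$ so that $|b_j|=1$.

\begin{proposition}\label{yield}
For an $h$-compartmental system with $B\ne0$,
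\[ \phi_i=\max_j\ \max_{s\in[\sigma(t_0),t_1]_\T}\big(e_A(t_1,s)b_j\big)_i . \]
\end{proposition}

\begin{proof}
The inequality $\le$ follows from \eqref{vc}. Let $s\in(t_0,t_1]_\T$ and inject unit mass through the $j$th input, at a constant rate on $[s',s)_\T$. If $s$ is left-scattered and $s'$ is its predecessor, then $x(t_1)=e_A(t_1,s)b_j$. If $s$ is left-dense, this vector is the limit of $x(t_1)$ as $s'\uparrow s$. The case $s=\sigma(t_0)=t_0$ follows by continuity.
\end{proof}

Fix $t_1\in\T$. For $s\in\T$, $s\le t_1$, let $c$ be the Lebesgue measure of $[s,t_1]_\T$. Let $K_s$ be the sum of a Poisson variable with mean $c/h$ and of Bernoulli variables with means $\mu(\tau)/h$, one for each right-scattered $\tau\in[s,t_1)_\T$, all independent. Put $\kappa_s(k)=\Pr(K_s=k)$. Proposition~\ref{product} gives
\begin{equation}\label{mix}
e_A(t_1,s)=\sum_{k\ge0}\kappa_s(k)P^k .
\end{equation}
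The mean and the variance of $K_s$ are
\[ M(s)=\frac{t_1-s}{h},\qquad V(s)=\frac1h\int_s^{t_1}\Big(1-\frac{\mu(\tau)}h\Big)\Delta\tau\le M(s). \]
Each $\kappa_s$ is unimodal. Indeed, the Poisson distribution is unimodal, and unimodality is preserved by limits and by convolution with a log-concave distribution \cite{KG}, such as a Bernoulli one.

For $r<s$ the variable $K_r$ is obtained from $K_s$ by adding an independent $\Z_+$-valued variable with mean $(s-r)/h$. Thus $\sum_k|\kappa_r(k)-\kappa_s(k)|\le2(s-r)/h$, and
\[ q(s):=\max_k\kappa_s(k) \]
satisfies $q(r)\le q(s)$.

\begin{definition}
If $\inf\T=-\infty$, the \emph{threshold} of $(\T,h,t_1)$ is $q_*=\lim_{s\to-\infty}q(s)$.
\end{definition}

\begin{proposition}\label{thr}
Let $\inf\T=-\infty$ and $V_*=\sup_sV(s)$. Then $q_*>0$ if and only if $V_*<\infty$. Moreover $q_*=1$ if and only if $(-\infty,t_1]_\T=t_1-h\Z_+$.
\end{proposition}

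\begin{proof}
If $V_*<\infty$, Chebyshev's inequality places mass at least $3/4$ of $\kappa_s$ on at most $4\sqrt{V_*}+1$ points, so $q_*>0$. On the other hand, estimating each factor of the characteristic function, we get for $|\omega|\le\pi$
\[ |\E e^{\mathrm{i}\omega K_s}|\le e^{-V(s)(1-\cos\omega)}\le e^{-2V(s)\omega^2/\pi^2}. \]
Fourier inversion gives $q(s)\le\sqrt{\pi/(8V(s))}$, so $q_*=0$ if $V_*=\infty$. Finally, $q_*=1$ means that every $K_s$ is constant. This happens exactly when $(-\infty,t_1]_\T$ has measure zero and all its gaps have length $h$.
\end{proof}

\begin{ex}\label{examples}
For $\T=2\Z\cup\{1\}$, $h=2$ and $t_1\ge2$, the distributions $\kappa_s$, $s\le0$, are translates of $(\frac14,\frac12,\frac14)$. So $q_*=1/2$. For $\T=\Z\cup[0,1]$, $h=1$ and $t_1\ge1$ they are translates of the Poisson distribution with mean $1$, so $q_*=1/e$. For $\T=\R$, and for every periodic time scale other than a translate of $h\Z$, we have $q_*=0$.
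\end{ex}

\section{Lower bounds}\label{sec4}

We begin with continuous time, where the method is easiest to see. Two trajectories can overtake each other only to a limited extent, and we compare a trajectory with its own truncations.

\begin{theorem}\label{cont}
Let $\T=\R$ and $T=(t_1-t_0)/h$. The yields of an $h$-compartmental system on $[t_0,t_1]$ satisfy
\[ \sum_{i=1}^n\phi_i^2\le m\big(4+\log(1+T)\big). \]
In particular, $p$-reachability implies $1+T\ge\exp(p^2n/m-4)$.
\end{theorem}

\begin{proof}
Rescale time so that $h=1$. Add a compartment that collects all losses, so that the system is closed. By Proposition~\ref{yield} it suffices to show $\sum_i\max_{[0,T]}f_i^2\le4+\log(1+T)$ for $f(t)=e^{tA}b$, where $b\ge0$ and $|b|=1$.

Let $g\ge0$ be Lipschitz on $[0,T]$, with $\alpha:=\dot g-Ag\ge0$ almost everywhere. We claim that
\begin{equation}\label{wr}
\int_0^T\sum_j|\dot f_jg_j-f_j\dot g_j|\,dt\le|g(T)| .
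\end{equation}
The minors $\Omega_{ij}=f_ig_j-f_jg_i$ satisfy
\[ \dot\Omega_{ij}=\sum_ka_{ik}\Omega_{kj}+\sum_ka_{jk}\Omega_{ik}+f_i\alpha_j-f_j\alpha_i . \]
Put $U=\sum_{i<j}|\Omega_{ij}|$. The off-diagonal entries of $A$ are nonnegative, its columns sum to zero, and $|f|=1$. Hence almost everywhere
\[ \dot U\le\sum_{i\ne j}\Big(\sum_ka_{ik}|\Omega_{kj}|+f_i\alpha_j\Big)
=|\alpha|-\sum_j\Big(\sum_{k\ne j}a_{jk}|\Omega_{kj}|+f_j\alpha_j\Big). \]
Since $\dot f_jg_j-f_j\dot g_j=\sum_{k\ne j}a_{jk}\Omega_{kj}-f_j\alpha_j$, the left-hand side of \eqref{wr} is at most $U(0)+\int_0^T|\alpha|\le|g(0)|+\int_0^T|\alpha|=|g(T)|$.

Now let $w(t)=e^{t/T}\int_0^\infty e^{-s/T}f(s)\,ds$. Then $\dot w=Aw+e^{t/T}b\ge Aw$ and $|w(T)|=eT$. From $f(t+s)\ge e^{-s}f(t)$ we get $f\le(1+1/T)w$. For $\lambda>0$ take $g=\min\{f,\lambda w\}$. It satisfies $\dot g\ge Ag$ almost everywhere, because both $f$ and $\lambda w$ do and the off-diagonal entries of $A$ are nonnegative. So \eqref{wr} gives
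\[ \int_0^T\sum_{j:\,f_j>\lambda w_j}\lambda w_j\,|\dot f_j-f_j/T|\,dt\le\min\{1,\lambda eT\}. \]
Integration with respect to $d\lambda/\lambda$ over $(0,1+1/T)$ yields
\[ \int_0^T\sum_jf_j\,|\dot f_j-f_j/T|\,dt\le2+\log(1+T). \]
As $\sum_jf_j^2\le1$, we obtain $\int_0^T\sum_jf_j|\dot f_j|\le3+\log(1+T)$. It remains to sum the inequalities $\max f_j^2\le\frac12(f_j(0)^2+f_j(T)^2)+\int_0^Tf_j|\dot f_j|$.
\end{proof}

On a general time scale a step of length $h$ may empty a compartment, and the substance may come back to it along a cycle. The counterpart of \eqref{wr} must therefore take account of returns of all lengths.

Call a sequence $f(0),f(1),\ldots$ of nonnegative vectors a \emph{flow} for $P$ if $f(k)\ge Pf(k-1)$ for all $k$, where $f(-1)=0$, and if its \emph{supply} $\langle f\rangle=\sum_k|f(k)-Pf(k-1)|$ is finite.

\begin{proposition}\label{swap}
Let $f,g$ be flows for a substochastic matrix $P$, and let $0<z<1$. Then
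\[ \sum_i\sum_{j\ge1}\frac{z^j(P^j)_{ii}}{G_i(z)}\sum_{k\ge0}\big|f_i(k)g_i(k+j)-g_i(k)f_i(k+j)\big|
\le\frac{2z}{1-z}\langle f\rangle\langle g\rangle . \]
\end{proposition}

\begin{proof}
A flow is a nonnegative combination of flows produced by a unit mass supplied at one place and one instant, and the coefficients sum to its supply. By the triangle inequality we may assume that $f$ and $g$ are of this kind. Then $f_i(k)=\Pr(X_k=i)$ and $g_i(k)=\Pr(X'_k=i)$ for independent $P$-chains $X,X'$ with fixed places and times of birth. Let $\tau\le\infty$ be the first instant at which both are alive and in the same state.

For $k<l$ consider the events
\[ C=\{X_k=X_l=X'_l=i\},\qquad C'=\{X'_k=X'_l=X_l=i\}. \]
Both imply $\tau\le l$, and
\[ \Pr(C)-\Pr(C')=(P^{l-k})_{ii}\big(f_i(k)g_i(l)-g_i(k)f_i(l)\big). \]
Exchanging the two paths after $\tau$ preserves $\tau$ and the joint law. Therefore $\Pr(C,\tau\le k)=\Pr(C',\tau\le k)$, and
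\begin{align*}
|\Pr(C)-\Pr(C')|\le{}&\Pr(X_k=X_l=i,\ k<\tau\le l)\\
&+\Pr(X'_k=X'_l=i,\ k<\tau\le l).
\end{align*}
Given both paths up to a finite $\tau$, the expectation of $\sum_{l\ge\tau}z^{l-\tau}\mathbf 1_{\{X_l=i\}}$ is at most $G_i(z)$, by Proposition~\ref{renewal}. Hence
\begin{align*}
\sum_i\sum_{k<l}\frac{z^{l-k}}{G_i(z)}&\Pr(X_k=X_l=i,\ k<\tau\le l)\\
&\le\E\Big[\mathbf 1_{\{\tau<\infty\}}\sum_{k<\tau}z^{\tau-k}\sum_i\mathbf 1_{\{X_k=i\}}\Big]\le\frac z{1-z}.
\end{align*}
The same bound holds for $X'$.
\end{proof}

In the next two propositions $P$ is substochastic, $b\ge0$, $|b|=1$ and $T>0$. Let $S(p,q,T)$ be the set of those $i$ for which there is a unimodal distribution $\kappa$ on $\Z_+$, possibly depending on $i$, such that
\begin{equation}\label{S}
\max_k\kappa(k)\le q,\qquad\sum_kk\kappa(k)\le T,\qquad\sum_k\kappa(k)(P^kb)_i\ge p .
\end{equation}

\begin{proposition}\label{count}
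Let $0<q<p\le1$ and $0<\eta<(p-q)/5$. Put
\[ \Gamma(p,q,\eta)=\frac14\Big(\frac{(p-\eta)\eta}{q+\eta}\Big)^2\,
\frac{\log\big((p-\eta)/(q+4\eta)\big)}{3+\log(1/\eta)}>0 . \]
Then $\Gamma(p,q,\eta)\,\#S(p,q,T)\le\Lambda$, where $\Lambda=2+\log((2+T)/\eta)$.
\end{proposition}

\begin{proof}
Fix the set $S=S(p,q,T)$, and then replace $P$ by $(1-\frac\eta{1+T})P$. By Bernoulli's inequality the last sum in \eqref{S} decreases by at most $\eta$. Below, $G_i$, $d_i$ and $v(k)=P^kb$ refer to the new matrix.

\emph{Step 1. Smoothing.} For $0<z<1$ let $F(k;z)=\sum_{j=0}^kz^jv(k-j)$. For $i\in S$, summation by parts gives
\[ p-\eta\le\sum_kF_i(k;z)\big(\kappa(k)-z\kappa(k+1)\big). \]
By unimodality, the positive parts of $\kappa(k)-\kappa(k+1)$ sum to $\max\kappa\le q$. So those of $\kappa(k)-z\kappa(k+1)$ sum to at most $q+1-z$. Using also Proposition~\ref{renewal}, we get
\begin{equation}\label{peak}
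\frac{p-\eta}{q+1-z}\le\max_kF_i(k;z)\le G_i(z),\qquad i\in S .
\end{equation}
Put $\beta=1-\eta$ and $f(k)=\eta F(k;\beta)$. Then $f(k)-Pf(k-1)=\eta\beta^kb$, so $f$ is a flow with supply $1$. Moreover
\begin{equation}\label{slow}
f(k+1)\ge\beta f(k),\qquad\max_kf_i(k)\ge a:=\frac{(p-\eta)\eta}{q+\eta}\quad(i\in S).
\end{equation}

\emph{Step 2. Truncation.} The vector $w=\sum_kf(k)$ is finite and $Pw\le w$. Hence, for $0<\lambda<1$, the sequence $g(k)=\min\{f(k),\lambda w\}$ is a flow, and $\langle g\rangle=\sum_{k,i}d_ig_i(k)$. For $0<x,y\le W$, direct integration gives
\begin{gather*}
\int_0^1\min\{x,\lambda W\}\frac{d\lambda}\lambda=x\Big(1+\log\frac Wx\Big),\\
\int_0^1\big|x\min\{y,\lambda W\}-y\min\{x,\lambda W\}\big|\frac{d\lambda}\lambda
=xy\Big|\log\frac xy\Big|=:\Psi(x,y).
\end{gather*}
These formulas extend by continuity to $x=0$ or $y=0$. By the first one,
\[ \int_0^1\langle g\rangle\frac{d\lambda}\lambda=1+\sum_{k,i}d_if_i(k)\log\frac{w_i}{f_i(k)} . \]
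The flow $f$ describes a chain born at time $k$ with probability $\eta\beta^k$. The numbers $d_if_i(k)$ form the joint distribution of its last instant $\zeta$ and its last state. So the last sum is the conditional entropy of $\zeta$ given that state. It is at most the entropy of the geometric distribution on $\Z_+$ with mean $\E\zeta$, which is at most $1+\log(1+\E\zeta)$. The mean time of birth is $\beta/\eta$, and the mean number of further steps is at most $(1+T)/\eta-1$. Thus $1+\E\zeta\le(2+T)/\eta$ and $\int_0^1\langle g\rangle\,d\lambda/\lambda\le\Lambda$. Integrating Proposition~\ref{swap} with respect to $d\lambda/\lambda$, we obtain
\begin{equation}\label{budget}
\sum_i\sum_{j\ge1}\frac{z^j(P^j)_{ii}}{G_i(z)}\sum_k\Psi\big(f_i(k),f_i(k+j)\big)\le\frac{2z\Lambda}{1-z}.
\end{equation}

\emph{Step 3. The contribution of one compartment.} If $y\ge\beta^jx$, then $\Psi(x,y)\ge\frac12\beta^j(x^2-y^2)$. This is clear for $y\ge x$, and for $y<x$ it follows from $\log(x/y)\ge\frac12(1-y^2/x^2)$. Let $i\in S$ and let $f_i$ attain its maximum at $k_0$. Since $f(k)\to0$, summing over $k\ge k_0$ and using \eqref{slow} gives
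\[ \sum_k\Psi\big(f_i(k),f_i(k+j)\big)\ge\frac{\beta^j}2\sum_{l=0}^{j-1}f_i(k_0+l)^2\ge\frac{a^2}2\,j\theta^j,
\qquad\theta:=\beta^3 . \]
So \eqref{budget} implies
\[ a^2\sum_{i\in S}\frac{\theta G_i'(\theta z)}{G_i(z)}\le\frac{4\Lambda}{1-z}. \]

\emph{Step 4. Integration over $z$.} By Proposition~\ref{renewal}, $(1-z)G_i(z)\le(1-\theta z)G_i(\theta z)$. Also $1-\theta z\le1-z+3\eta$. Therefore
\[ a^2\sum_{i\in S}\frac d{dz}\log G_i(\theta z)\le4\Lambda\Big(\frac1{1-z}+\frac{3\eta}{(1-z)^2}\Big). \]
As $G_i(0)=1$, integration over $(0,\beta)$ gives
\[ a^2\sum_{i\in S}\log G_i(\beta^4)\le4\Lambda\big(3+\log(1/\eta)\big). \]
Finally, $G_i(\beta^4)\ge(p-\eta)/(q+4\eta)$ by \eqref{peak}.
\end{proof}

For $p$ close to $1$ a direct argument gives more. For $0<\eps\le1/100$ put
\[ \delta=\frac\eps{1-\eps},\quad\alpha=\eps\log\frac1\eps,\quad
\delta'=\frac\delta{1-\delta-\delta/\alpha},\quad
L(\eps)=\Big\lfloor\frac{\log\alpha}{\log(1-\delta')}\Big\rfloor . \]
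Then $\alpha<1/20$, $\delta/\alpha<1/4$ and $0<\delta'<1/50$, so $L(\eps)\ge2$. As $\eps\to0$,
\begin{equation}\label{L}
L(\eps)=(1+o(1))\,\eps^{-1}\log\eps^{-1}.
\end{equation}

\begin{proposition}\label{high}
If $0<\eps\le1/100$ and $q\le1-4\eps$, then
\[ \#S(1-\eps,q,T)\le2+\frac{\log(1+T/\eps)}{\log L(\eps)} . \]
\end{proposition}

\begin{proof}
Let $X$ be the $P$-chain born at time $0$ with distribution $b$, and let $v(k)=P^kb$. For $i\in S=S(1-\eps,q,T)$ we have $\sum_k\kappa(k)(1-v_i(k))\le\eps$. By Markov's inequality $\kappa$ gives mass at least $1-\eps$ to $[0,T/\eps]$. So there is $k_i\le T/\eps$ with $v_i(k_i)\ge1-\delta$. The instants $k_i$ are distinct, because $\delta<1/2$.

Call $i$ \emph{$D$-persistent} if $(P^j)_{ii}\ge\alpha$ for $j=0,\ldots,D$. Every $i\in S$ is $1$-persistent. Indeed, by unimodality the weights $\omega_k=\min\{\kappa(k),\kappa(k+1)\}$ sum to $1-\max\kappa\ge4\eps$, while
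\[ \sum_k\omega_k\big(2-v_i(k)-v_i(k+1)\big)\le2\eps . \]
Hence $v_i(k)+v_i(k+1)\ge3/2$ for some $k$, and $P_{ii}\ge\Pr(X_k=X_{k+1}=i)\ge1/2$.

Now let $i,i'\in S$, let $l=k_{i'}-k_i>0$, and suppose that $i$ is $D$-persistent. For $0\le j\le D$ we have $v_i(k_i+j)\ge(1-\delta)\alpha>\delta\ge v_i(k_{i'})$. So $l>D$. Put $r_j=(P^{l-j})_{i'i}$. Then
\[ \delta\ge\Pr(X_{k_i+j}=i,\ X_{k_{i'}}\ne i')\ge(1-\delta)\alpha(1-r_j). \]
The same transition, started at time $k_i$, gives
\[ v_{i'}(k_{i'}-j)\ge(1-\delta)r_j\ge1-\delta-\delta/\alpha . \]
On the other hand,
\[ \delta\ge\Pr(X_{k_{i'}-j}=i',\ X_{k_{i'}}\ne i')=v_{i'}(k_{i'}-j)\big(1-(P^j)_{i'i'}\big). \]
Thus $(P^j)_{i'i'}\ge1-\delta'$ for $0\le j\le D$. Diagonal entries of powers of $P$ are supermultiplicative and $(1-\delta')^{L(\eps)}\ge\alpha$, so $i'$ is $L(\eps)D$-persistent.

Order $S$ by the instants $k_i$. If $\#S\ge2$, induction shows that the last but one element is $L(\eps)^{\#S-2}$-persistent. The inequality $l>D$ for the last pair gives $L(\eps)^{\#S-2}<T/\eps$.
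\end{proof}

We can now state the lower bounds for a general interval. Here and below
\[ N=\lceil n/m\rceil . \]

\begin{theorem}\label{lower}
Let $0<p\le1$, let an $h$-compartmental system be $p$-reachable on $[t_0,t_1]_\T$, and let $T=(t_1-t_0)/h$. Then $pN\le1+T$. Moreover, for every $r\in\T$ with $r\le t_1$:

a) if $0<\eta<(p-q(r))/5$, then
\[ N\le\frac{1+M(r)}p+\frac{2+\log((2+T)/\eta)}{\Gamma(p,q(r),\eta)}\,; \]

b) if $p=1-\eps$, $0<\eps\le1/100$ and $q(r)\le1-4\eps$, then
\[ N\le\frac{1+M(r)}p+2+\frac{\log(1+T/\eps)}{\log L(\eps)}\,. \]
\end{theorem}

\begin{proof}
By Proposition~\ref{yield} and \eqref{mix}, there is one column $b$ of $B$ such that at least $N$ indices $i$ satisfy $\sum_k\kappa_{s_i}(k)(P^kb)_i\ge p$ for some $s_i\in[t_0,t_1]_\T$. If $s_i\ge r$, then $\kappa_{s_i}(k)\le\Pr(K_r\ge k)$. Hence
\[ p\,\#\{i:s_i\ge r\}\le\sum_{k\ge0}\Pr(K_r\ge k)\,|P^kb|\le1+M(r). \]
For $r=t_0$ this is the first claim. The indices with $s_i<r$ belong to $S(p,q(r),T)$, so a) and b) follow from Propositions~\ref{count} and~\ref{high}.
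\end{proof}

\section{Controllability time}\label{sec5}

In this section $\inf\T=-\infty$, and $h$ and $t_1$ are fixed.

\begin{definition}
Let $T_p(n,m)$ be the infimum of $(t_1-t_0)/h$ over all $t_0<t_1$ in $\T$ such that some $h$-compartmental system with $n$ states and $m$ inputs is $p$-reachable on $[t_0,t_1]_\T$. Let $\underline\gamma(p)$ and $\overline\gamma(p)$ be the lower and the upper limit of $N^{-1}\log T_p(n,m)$ over all pairs $(n,m)$, as $N\to\infty$.
\end{definition}

For upper bounds we use the closed single-input systems given by
\begin{equation}\label{chain}
B=e_1,\qquad Pe_k=(1-c_k)e_k+c_ke_{k+1}\quad(k<N),\qquad Pe_N=e_N,
\end{equation}
where $0<c_k\le1$. Shortening this chain and making its new last compartment absorbing does not decrease the remaining yields. So if \eqref{chain} is $p$-reachable on an interval, a direct sum of at most $m$ such chains gives a closed $p$-reachable system with $n$ states and $m$ inputs.

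\begin{proposition}\label{lin}
If $0<p\le q_*$, then $T_p(n,m)\le N+\sqrt{V_*/q_*}$.
\end{proposition}

\begin{proof}
Every mode $k$ of $\kappa_s$ has probability at least $q_*$, so
\begin{equation}\label{mode}
|k-M(s)|\le\sqrt{V_*/q_*}<\infty .
\end{equation}
We show that each $k\in\Z_+$ is a mode of some $\kappa_s$. For $k=0$ take $s=t_1$. For $k\ge1$, the set of those $s$ for which $\kappa_s$ has a mode in $[k,\infty)$ is closed, is nonempty by \eqref{mode}, and does not contain $t_1$. Let $s$ be its maximum. For $s'\in(s,t_1]_\T$ the distribution $\kappa_{s'}$ is nonincreasing on $[k-1,\infty)$. If $s$ is right-dense, $\kappa_s$ is a limit of such distributions. Otherwise it is the convolution of one of them with a Bernoulli distribution. In both cases $\kappa_s$ is nonincreasing on $[k,\infty)$, so $k$ is a mode.

Take all $c_k=1$ in \eqref{chain}. If $k<N$ is a mode of $\kappa_s$, then the $(k+1)$th component of $e_A(t_1,s)e_1$ is at least $\kappa_s(k)\ge q_*$. Choose $t_0\in\T$ below the least of these $N$ instants $s$, at distance at most $h$ from it. The claim follows from Proposition~\ref{yield} and \eqref{mode}.
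\end{proof}

Above the threshold we let the holding times grow geometrically. Let $\xi_0,\xi_1,\ldots$ be independent exponential variables with mean $1$. For $\lambda>1$ put $Z=\sum_{j\ge1}\lambda^{-j}\xi_j$ and
\[ \psi_\lambda(y)=\Pr(Z\le y<Z+\xi_0)=\E\big[e^{Z-y}\mathbf 1_{\{Z\le y\}}\big]. \]
Thus $\psi_\lambda$ is the density of $Z+\xi_0$.

\begin{proposition}\label{geo}
If $0<p<\sup\psi_\lambda$, then $T_p(n,m)\le C\lambda^N$, where $C$ depends only on $p$ and $\lambda$.
\end{proposition}

\begin{proof}
Choose $y>0$ and $\delta\in(0,1)$ with $(1-\delta)e^{-3\delta}\psi_\lambda(y)\ge p$. Let $H_k=H\lambda^k$, where $H$ is so large that for all $k\ge1$
\[ k\le\delta H_k,\qquad\frac{H_k(y+2\delta)+2}{(\delta H_k)^2}\le\delta . \]
Take $c_k=1-e^{-1/H_k}$ in \eqref{chain}. The $P$-chain started in compartment $1$ may be realized so that it stays in compartment $k<N$ for $\lceil H_k\xi_k\rceil$ steps.

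Fix $k\le N$ and put $Y=\sum_{j=1}^{k-1}\lambda^{j-k}\xi_j$. The variable $Z$ is distributed as $Y$ plus an independent nonnegative variable. Conditioning on the latter, we find $y_k\in[0,y]$ with $\Pr(Y\le y_k<Y+\xi_k)\ge\psi_\lambda(y)$. By the lack of memory of $\xi_k$,
\[ \Pr(Y\le y_k,\ Y+\xi_k>y_k+3\delta)\ge e^{-3\delta}\psi_\lambda(y). \]
On this event the chain enters compartment $k$ no later than $H_ky_k+k$, and it is there at all integer instants of $J=[H_k(y_k+\delta),H_k(y_k+3\delta)]$.

The gaps of $\T$ are at most $h$, so there is $s_k\le t_1$ in $\T$ with $|M(s_k)-H_k(y_k+2\delta)|\le1$. Since $V\le M$, Chebyshev's inequality and the choice of $H$ give $\Pr(K_{s_k}\in J)\ge1-\delta$. By \eqref{mix}, the $k$th component of $e_A(t_1,s_k)e_1$ is at least $p$. Choosing $t_0$ as in the previous proof, we get $T_p(n,m)\le H\lambda^N(y+2\delta)+2$.
\end{proof}

\begin{theorem}\label{main}
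Let $\T$ be a time scale with $\inf\T=-\infty$ and $\bar\mu\le h$, where $0<h<\infty$. Let $t_1\in\T$, let $q_*$ be the threshold of $(\T,h,t_1)$, and let $N=\lceil n/m\rceil$.

a) If $0<p\le q_*$, then $V_*<\infty$ and $pN-1\le T_p(n,m)\le N+\sqrt{V_*/q_*}$.

b) If $q_*<p<1$, then $0<\underline\gamma(p)\le\overline\gamma(p)<\infty$. Thus $T_p(n,m)$ grows exponentially in $N$.

c) If $q_*<1$, then both $\exp\underline\gamma(1-\eps)$ and $\exp\overline\gamma(1-\eps)$ equal $(1+o(1))\,\eps^{-1}\log\eps^{-1}$ as $\eps\to0$.

d) If $q_*=0$, then $\underline\gamma(p)\ge p^2/4$ for all $p\in(0,1)$, and $\overline\gamma(p)\le(\pi+o(1))p^2$ as $p\to0$.

The same statements hold if only closed systems are admitted.
\end{theorem}

\begin{proof}
Part a) follows from Theorem~\ref{lower} and Propositions~\ref{thr} and~\ref{lin}.

\emph{Lower bounds.} If $p>q_*$, then $q(r)<p$ for some $r$. Theorem~\ref{lower}~a) gives $\underline\gamma(p)\ge\Gamma(p,q(r),\eta)>0$ for all small $\eta$. If $q_*=0$, let first $r\to-\infty$ and then $\eta\to0$. The bound tends to $p^2/4$. If $q_*<1$, fix $r$ with $q(r)<1$. For small $\eps$, Theorem~\ref{lower}~b) gives $\exp\underline\gamma(1-\eps)\ge L(\eps)$, and we use \eqref{L}.

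\emph{Upper bounds.} Fix $0<c<1$. Put $\lambda=c^{-3}\eps^{-1}\log\eps^{-1}$ and $y=c\eps$. For $\lambda\ge2$,
\[ \E e^{c\lambda Z}=\prod_{j\ge0}(1-c\lambda^{-j})^{-1}\le\frac4{1-c}, \]
so $\Pr(Z>y)\le4\eps^{1/c}/(1-c)=o(\eps)$. Therefore, for small $\eps$,
\[ \psi_\lambda(y)\ge e^{-y}\Pr(Z\le y)\ge1-c\eps-o(\eps)>1-\eps . \]
Proposition~\ref{geo} gives $\exp\overline\gamma(1-\eps)\le\lambda$. Since $c$ may be arbitrarily close to $1$, this completes c). It also completes b), because $\overline\gamma$ is nondecreasing.

Finally let $\lambda\downarrow1$. The variance $\varsigma^2=1/(1-\lambda^{-2})$ of $Z+\xi_0$ tends to infinity, and the third absolute central moments of its summands add up to $O(\varsigma^2)$. By Lyapunov's central limit theorem the standardized sum is asymptotically normal. Applying this to short intervals around the mean, we get $\liminf\varsigma\sup\psi_\lambda\ge1/\sqrt{2\pi}$. Hence $(\sup\psi_\lambda)^2\ge(1-o(1))\pi^{-1}\log\lambda$, and Proposition~\ref{geo} completes d).

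All systems used for the upper bounds are closed.
\end{proof}

\begin{rem}
The time scale $\{0,1,2,4\}$ from \cite{B1} is a segment of $2\Z\cup\{1\}$. Take $h=2$, $t_1=4$ and one input. On $2\Z$ a closed chain reaches every nonnegative state exactly in $n$ steps. After the point $1$ is added, yield $1/2$ is still possible in $n+O(1)$ steps. But for any fixed yield greater than $1/2$, every compartmental system needs exponentially many steps, by Example~\ref{examples} and Theorem~\ref{main}.
\end{rem}

\begin{rem}
For closed systems our bounds concern the shape of the reachable cone (Remark~\ref{closed}). For systems with losses it matters that the yield is measured against the injected mass. On $\R$, let $A$ be diagonal with $a_{ii}=i/n-1$, and let $B$ be the column with entries $e^{-ci^2}$. At $t=2cnk$ the components of $e^{tA}B$ are proportional to $e^{-c(i-k)^2}$. For large $c$ the reachable cone thus comes close to all axes in time $2cn^2$, but almost all of the substance is lost.
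\end{rem}

\begin{rem}
In Theorem~\ref{cont} the squares cannot be replaced by smaller powers. For $c_k=1$ and $T=n$, the chain \eqref{chain} has Poisson probabilities, so its $k$th yield is at least a constant times $k^{-1/2}$. By Theorem~\ref{main}~d), the coefficient $1$ of the logarithm cannot be replaced by a number smaller than $1/\pi$. For $\T=\R$ we have
\[ p^2\le\underline\gamma(p)\le\overline\gamma(p)\le(\pi+o(1))p^2\qquad(p\to0). \]
We have not determined the best constant here, nor the exact rate for a fixed $p$.
\end{rem}

\end{document}
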